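# Designing Balanced Flexible Systems Using an Index of Supermodularity

Claude

*Autonomous unpublished manuscript*

We consider the choice of a portfolio of flexible resources for $n$ products in a single period. Under supermodular resource costs, it is known that some optimal portfolio contains no nested resources that differ in more than one skill. We add a restriction that also covers non-nested resources. Every supermodular cost has an index $d\le n$, and affine costs have $d=2$. For divisible capacity, we prove that some optimal portfolio obeys the known rule and is also balanced: under suitable positive product weights, the skills missing from any two of its partially flexible resources differ in weight by a factor of at most $d$. This factor is best possible. For integer capacity, the factor $d+\varepsilon$ holds among resources bought in at least $n(n+1)d(d+\varepsilon)/\varepsilon$ units, and some threshold is necessary.

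*Key words:* Flexibility, supermodularity, newsvendor networks, capacity portfolios

## 1. Introduction

We consider a firm that faces random demand for $n\ge2$ products and can buy resources with different skills, a skill being the ability to make one product. Jordan and Graves (1995) showed the value of chaining resources with two skills each. Bassamboo, Randhawa and Van Mieghem (2010) proved that, with affine costs, a symmetric system needs at most two adjacent levels of flexibility. Bassamboo, Chu and Randhawa (2013) allowed arbitrary demand, shortage costs and service constraints. They proved that, for supermodular resource costs, some optimal portfolio obeys a *nesting rule*: if one of its resources has all the skills of another, then it has at most one more. To our knowledge, this is the strongest structural result at that level of generality.

The nesting rule is silent on resources that are not nested, and these can be far apart. We show that resources with $2$ and $n/2$ skills can appear together in a unique optimum, even with affine costs. Our main result, Proposition 2, identifies a sense in which they must still be similar. It retains the nesting rule and bounds the ratio between the weights of the skills that two resources lack. With divisible capacity the bound is an index of the cost function, which equals two for affine costs. With integer capacity, nearly the same bound holds among resources bought in large quantities.

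We prove that the bound is sharp for every index, and that the nesting rule cannot be strengthened if nothing is known about the cost beyond supermodularity. For affine costs and divisible capacity, we also determine exactly which families of resources can form a unique optimum.

Two other lines of work are related. Sign conditions on higher differences of set functions go back to Choquet (1954); see also Foldes and Hammer (2005). In dependence modeling, Lee, Cheung and Ahn (2017) showed that a copula is minimal if increasing transforms of its coordinates have a constant sum. Ahn and Fuchs (2020) gave a necessary condition for minimality that excludes strictly ordered pairs of points. These parallel, respectively, the sufficient condition in Proposition 5 and the nesting rule.

Section 2 defines the index, and Section 3 applies it to capacity portfolios. Section 4 discusses what remains open. All proofs are in the Appendix.

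**Notation.** Let $N=\{1,\dots,n\}$. We identify $r\in\{0,1\}^n$ with a subset of $N$, and write $\beta(A)=\sum_{i\in A}\beta_i$. The vector $(x_{-i},\rho)$ is $x$ with its $i$th component replaced by $\rho$. For vectors $u\le w$, $m(u,w)$ is the number of components in which they differ. We write $\mathbf 1[\cdot]$ for an indicator.

## 2. An Index for Supermodular Functions

Let $X=X_1\times\dots\times X_n$, where each $X_i\subset\mathbb R_+$ is finite. Recall that $f:X\to\mathbb R$ is supermodular if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y\in X$.

For $u\le w$, the increment $f(w)-f(u)$ can be estimated by adding up marginal changes, either at $u$ or at $w$. The two errors are

$$L_f(u,w)=f(w)-f(u)-\sum_{i}\big[f(u_{-i},w_i)-f(u)\big],$$

$$U_f(u,w)=\sum_{i}\big[f(w)-f(w_{-i},u_i)\big]-\big[f(w)-f(u)\big].$$

**Definition 1.** Let $d\ge2$ be an integer. A supermodular function $f$ has *index $d$* if

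$$U_f(u,w)\le(d-1)L_f(u,w)\quad\text{for all }u\le w\text{ in }X.\tag{1}$$

For $d=2$, this is a discrete form of the trapezoid inequality for a function with a convex derivative. The following are some properties of the index.

**Proposition 1 (Properties of the index).**

1. *Every supermodular $f$ satisfies $L_f,U_f\ge0$ and has index $n$. Index $d$ implies index $d+1$.*
2. *Index $d$ is preserved by nonnegative linear combinations and by adding affine functions.*
3. *For $z\in X$, the function $\chi_z(r)=\mathbf 1[r\le z]$ is supermodular with index $2$. Further, $U_{\chi_u}(u,w)=1$ whenever $m(u,w)\ge2$.*
4. *A polynomial with nonnegative coefficients, each of whose monomials involves at most $d$ variables, is supermodular with index $d$.*

### 2.1. Example 1: Costs of small index

The affine cost $c(r)=c_0+\sum_i\delta_ir_i$ has index 2. It keeps this index if we add a charge $\gamma_{ij}r_ir_j$, with $\gamma_{ij}\ge0$, for each pair of skills. If we add instead the charge $r_1r_2r_3$, then $u=\emptyset$ and $w=\{1,2,3\}$ give $L_c=1$ and $U_c=2$. This cost has index 3 but not index 2.

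## 3. The Index and Optimal Flexibility Configurations

Section 3.1 gives an example that the nesting rule misses. Sections 3.2 and 3.3 present the model and the results. Section 3.4 extends the main result to resources that differ in productivity.

### 3.1. An eight-product example

Let $B_1=\{1,2,3,4\}$ and $B_2=\{5,6,7,8\}$. Consider a portfolio with two units of $B_1$, two units of $B_2$, and one unit of $N\setminus\{i,i+4\}$ for each $i\in B_1$. No two of these six resource types are nested. Compare it with the portfolio that has one unit of $B_1\cup\{j\}$ for each $j\in B_2$ and one unit of $B_2\cup\{i\}$ for each $i\in B_1$.

Both portfolios have eight units, five of which can make any given product. Hence they cost the same under every affine cost.

Now take a set $A$ of at least two products and count the units that can make nothing in $A$. If $A$ lies within $B_1$ or $B_2$, the count is two in the first portfolio and $4-|A|\le2$ in the second. Otherwise it is zero in the second. By Hall's theorem, the second portfolio meets every demand that the first can meet. It also meets four units each of products 1 and 5, which the first cannot.

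The first portfolio is wasteful because some of its resources lack twice as much as others. We next show that this reasoning applies in general.

### 3.2. The model

We use the model of Bassamboo, Chu and Randhawa (2013). A resource is a vector $r\in S=\{0,1\}^n$ with unit cost $c(r)$. A portfolio $K$ holds $K_r\ge0$ units of $r$, and its *support* is the family of resources with $K_r>0$. If $y_{i,r}$ units of $r$ are allocated to product $i$, the demands that can be met form the performance region

$$\mathcal F(K)=\Big\{x\in\mathbb R^n_+:\ \exists\,y\ge0\text{ with }\sum_iy_{i,r}\le K_r\ \ \forall r,\ \ x_i\le\sum_rr_iy_{i,r}\ \ \forall i\Big\}.$$

Let $D$ be the random demand and $x(D)$ the demand that is met. Given an arbitrary shortage cost $C$ and an arbitrary set $G$ of service constraints, the firm solves

$$\min_{K,x}\ \mathbb E\big[C(D,x(D))\big]+\sum_{r\in S}c(r)K_r\tag{2}$$

$$\text{s.t.}\quad \mathbb E\big[g(D,x(D))\big]\ge0\ \text{ for }g\in G,\qquad x(D)\le D,\qquad x(D)\in\mathcal F(K).\tag{3}$$

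Capacity is *integer* if $K$ and $y$ must be integral, as in that paper. It is *divisible* if they may be real, as in Bassamboo, Randhawa and Van Mieghem (2010). We assume that an optimal portfolio exists.

### 3.3. Analysis

We first make the notion of similarity precise.

**Definition 2.** A family $R$ of resources is *$\kappa$-balanced* if for every $w\subseteq N$ there are weights $\beta_i>0$ such that

$$1\le\beta(w\setminus r)\le\kappa\quad\text{for all }r\in R\text{ with }r\subsetneq w.\tag{4}$$

With $w=N$, this compares any two resources that are not fully flexible. Other choices of $w$ impose the same requirement within each group of products. Our main result is the following.

**Proposition 2 (Main result).** *If $c$ is supermodular with index $d$, then there exists an optimal portfolio $K$ with the following properties.*

*(a) If $u\subset v$ are in the support, then $|v\setminus u|\le1$.*

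*(b) If capacity is divisible, the support is $d$-balanced. The weights can be chosen so that the first inequality in (4) is strict whenever $|w\setminus r|\ge2$.*

*(c) If capacity is integer, then for every $\varepsilon>0$ the resources with $K_r\ge n(n+1)d(d+\varepsilon)/\varepsilon$ form a $(d+\varepsilon)$-balanced family.*

Every supermodular cost has index $n$, so this contains Proposition 3 of Bassamboo, Chu and Randhawa (2013), which is part (a). Parts (b) and (c) are new.

For intuition, consider the cost of a resource net of its marginal value. This net cost is nonnegative and vanishes on the support. It also inherits the index of $c$, because the marginal value is a constant less a nonnegative combination of the functions $\chi_z$. The weights are the marginal net costs of the skills at $w$, and (1) turns into (4).

When products are alike in a weak sense, the weights can be removed. For instance, it is enough that demand be stationary around a circle.

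**Proposition 3.** *Let capacity be divisible, let $G=\emptyset$, and let all products have the same linear shortage penalty. Suppose that $c$ is supermodular with index $d$, and that $c$ and the law of $D$ are invariant under a transitive group of permutations of $N$. Then some optimal portfolio satisfies*

$$n-|u|<d\,(n-|v|)$$

*for all $u,v$ in its support with $|v|\ge|u|+2$. For affine costs, this reads $|v|<(n+|u|)/2$.*

We next turn to sharpness. Call a nonempty family $R$ of nonempty resources *attainable* under $c$ if every portfolio with support $R$ is the unique optimum of some instance with divisible capacity, finitely many demand scenarios, a common linear shortage penalty and $G=\emptyset$. In our constructions, an integral portfolio is then also the unique optimum with integer capacity. Call an affine cost *positive* if $c_0>0$ and all $\delta_i>0$.

**Proposition 4 (Sharpness).**

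1. *Let $d,k\ge2$ and $n=dk$. Under some supermodular cost $c>0$ with index $d$, there is an attainable family that is not $\kappa$-balanced for any $\kappa<d(1-1/k)$. For $d=2$, any positive affine cost will do.*
2. *Every nonempty family of nonempty resources that obeys the nesting rule is attainable under some supermodular cost $c>0$.*

Thus the factor $d$ cannot be lowered in (b) or (c). Part 2 shows that any restriction on the support beyond the nesting rule must use more than supermodularity.

For $d=2$, the family in part 1 consists of resources with $2$ and $n/2$ skills. When the $\delta_i$ are equal, the instance can be taken invariant under a transitive group. So the bound in Proposition 3 is attained for $|u|=2$ and even $n\ge8$, and the restriction to two adjacent levels fails under this weaker symmetry.

For affine costs we can describe the attainable families exactly. Let $\mathcal H$ be the set of functions on $\{0,1\}^n$ of the form

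$$h(r)=\text{an affine function of }r\ +\sum_{A\subseteq N,\ |A|\ge2}\alpha_A\mathbf 1[r\cap A=\emptyset],\qquad\text{with all }\alpha_A>0.$$

**Proposition 5.** *Let $c$ be a positive affine cost, and let $R$ be a nonempty family of nonempty resources.*

1. *The following are equivalent.*
   - *(i) Some portfolio with support $R$ is the unique optimum of some instance of (2)–(3) with divisible capacity.*
   - *(ii) $R$ is attainable.*
   - *(iii) Some $h\in\mathcal H$ satisfies $h(r)=0$ and $h(r\cup\{i\})\ge0$ for all $r\in R$ and $i\in N$.*
2. *If $\beta(N\setminus r)$ is constant on $R$ for some positive weights, then $R$ is attainable.*
3. *For every $k$, there is an $n$ and a family of pairwise non-nested resources that is not 2-balanced, although each of its nonempty subfamilies with at most $k$ members is attainable.*

For positive affine costs, then, equal weights are sufficient for attainability and weights within a factor of two are necessary. By part 3, no list of forbidden patterns on a bounded number of resource types can replace Proposition 2(b).

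Finally, we ask what happens if the threshold in Proposition 2(c) is dropped.

**Proposition 6.** *Let $c$ be a positive affine cost and let capacity be integer.*

1. *The portfolio in Proposition 2 can be chosen so that its entire support is $15\sqrt{n(1+\ln n)}$-balanced.*
2. *If $n=k^3$ with $k\ge2$, there is an instance whose unique optimal portfolio has a support that is not $\kappa$-balanced for any $\kappa<n^{1/3}$.*

So no constant factor holds without a threshold. For large $n$, however, the factor is still far below the value $n$ that supermodularity alone provides.

### 3.4. Extending the model

Now let a unit of resource $r\in X$ produce $r_i$ units when it is allocated to product $i$. The firm chooses from a menu $S\subseteq X$, and (2)–(3) is unchanged. With integer $K$, the allocations $y$ may be either integral or real.

We assume that $S$ is *closed*: if $u\le w$ are in $S$, then so is every vector each of whose components agrees with $u$ or with $w$. The exchange argument of Bassamboo, Chu and Randhawa (2013) likewise needs such intermediate resources to be available.

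Weights now depend on productivity. A family $R$ is $\kappa$-balanced if for every $w\in S$ there are weights $\beta_i(\rho)>0$ such that

$$1\le\sigma(r):=\sum_{i:\,r_i<w_i}\beta_i(r_i)\le\kappa\quad\text{for all }r\in R\text{ with }r\le w,\ r\ne w.\tag{5}$$

**Proposition 7.** *Let $S$ be closed, let $c:X\to\mathbb R$ be supermodular with index $d$, and let $M=\sum_i(|X_i|-1)$. Then there exists an optimal portfolio $K$ with the following properties.*

*(a) If $u\le v$ are in the support, then $m(u,v)\le1$.*

*(b) If capacity is divisible, the support is $d$-balanced, with $\sigma(r)>1$ whenever $m(r,w)\ge2$.*

*(c) If $K$ is required to be integral, then for every $\varepsilon>0$ the resources with $K_r\ge n(M+1)d(d+\varepsilon)/\varepsilon$ form a $(d+\varepsilon)$-balanced family.*

Part (a) is Proposition 5 of that paper. Parts (b) and (c) extend it to resources of which neither dominates the other.

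## 4. Conclusion

This paper strengthens the nesting rule to a statement that also compares non-nested resources. The appropriate measure of similarity is the weight of the skills that a resource lacks. For divisible capacity, the sharp bound on the ratio of these weights is the index of the cost. For integer capacity, that bound is approached among resources bought in large quantities.

Two questions remain open. For affine costs and integer capacity with no threshold, we have only placed the worst-case factor between the orders $n^{1/3}$ and $\sqrt{n\ln n}$. Also, our allocations are made after demand is observed. We make no claim about models in which an allocation restricts later ones.

## Appendix. Proofs

Proposition 2 is the case $S=X=\{0,1\}^n$ of Proposition 7. We prove Propositions 1 and 7 first, and then Propositions 3–6. We write $\langle f,K\rangle=\sum_rf(r)K_r$.

**Proof of Proposition 1.** Fix $u\le w$ and let $m=m(u,w)$. If $m\le1$, then $L_f=U_f=0$, so assume $m\ge2$.

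For part 1, let $f_j$ be the average of $f$ over the vectors obtained from $u$ by raising $j$ of the $m$ differing components to their values in $w$. By supermodularity, $s_j=f_j-f_{j-1}$ is nondecreasing in $j$. We have $L_f=\sum_{j=1}^m(s_j-s_1)$ and $U_f=\sum_{j=1}^m(s_m-s_j)$. Both are nonnegative, and $U_f\le(m-1)(s_m-s_1)\le(m-1)L_f$.

Part 2 holds because $L_f$ and $U_f$ are linear in $f$ and vanish for affine $f$.

For part 3, supermodularity is immediate. If $u\not\le z$, then $L=U=0$. Otherwise let $j$ be the number of components with $w_i>z_i$. Then $L=U=0$ if $j\le1$, while $L=j-1$ and $U=1$ if $j\ge2$.

For part 4, a monomial is a product of nonnegative nondecreasing functions of separate variables, so it is supermodular. On the vectors whose components agree with $u$ or $w$, write $r_i^a=u_i^a+(w_i^a-u_i^a)t_i$ with $t_i\in\{0,1\}$. The monomial becomes a nonnegative combination of products of $j\le d$ distinct $t_i$. Such a product has $L=U=0$ if $j\le1$, and $L=1$, $U=j-1$ otherwise. ■

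The next lemma is the usual Hall-type comparison of networks, adapted to productivities.

**Lemma 1.** *If $\langle1,K'\rangle=\langle1,K\rangle$ and $\langle\chi_z,K'\rangle\le\langle\chi_z,K\rangle$ for all $z\in X$, then $\mathcal F(K)\subseteq\mathcal F(K')$. This also holds for integral portfolios with integral allocations.*

*Proof.* Take an allocation $y$ of $K$. Regard $y_{i,r}$ as a load that may be placed on any resource $s$ with $s_i\ge r_i$. For a set $J$ of pairs $(i,r)$, the resources that can take none of these loads form the set

$$Z=\{s\in X:\ s_i<r_i\text{ for all }(i,r)\in J\}.$$

This set is either empty or of the form $\{s\le z\}$ with $z\in X$. Every $r$ appearing in $J$ lies outside $Z$, so

$$\sum_{(i,r)\in J}y_{i,r}\le\sum_{s\notin Z}K_s\le\sum_{s\notin Z}K'_s.$$

By the max-flow min-cut theorem, all loads can be placed on $K'$, integrally if $y$ and $K'$ are integral. Each product then receives at least its former output. ■

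**Proof of Proposition 7.** Let $K^0$ be optimal and put $\Phi=\sum_{z\in X}\chi_z$. Let $K^*$ be any minimizer of $\langle\Phi,K\rangle$ over the portfolios, integral if so required, that satisfy

$$\langle1,K\rangle=\langle1,K^0\rangle,\qquad\langle c,K\rangle\le\langle c,K^0\rangle,\qquad\langle\chi_z,K\rangle\le\langle\chi_z,K^0\rangle\ \ \forall z\in X.\tag{6}$$

This set is nonempty and compact. By Lemma 1, $K^*$ is optimal.

Let $[r]$ denote one unit of resource $r$. For $u\le w$ in $S$ and $i$ with $u_i<w_i$, define

$$\mathbf V(u,w,i)=[u]+[w]-[u_{-i},w_i]-[w_{-i},u_i].$$

Then $\langle f,\mathbf V\rangle\ge0$ for every supermodular $f$. If $m(u,w)\ge2$, then $\langle\chi_u,\mathbf V\rangle=1$, and so $\langle\Phi,\mathbf V\rangle>0$.

*Part (a).* This is the exchange of Bassamboo, Chu and Randhawa (2013). Suppose $u\le v$ are in the support and $m(u,v)\ge2$. Subtract $\min(K^*_u,K^*_v)\,\mathbf V(u,v,i)$ from $K^*$. This preserves (6) and lowers $\langle\Phi,\cdot\rangle$, a contradiction.

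*Part (b).* Here $K^*$ solves a linear program. By duality and complementary slackness, there are $\lambda\ge0$, $\mu_z\ge0$ and $\theta\in\mathbb R$ such that

$$h=\lambda c+\sum_{z\in X}(1+\mu_z)\chi_z-\theta\tag{7}$$

is nonnegative on $S$ and zero on the support of $K^*$. By Proposition 1, $h$ is supermodular with index $d$. Moreover, $U_h(u,w)>0$ and $\langle h,\mathbf V(u,w,i)\rangle>0$ whenever $m(u,w)\ge2$.

Fix $w\in S$, and let $R$ consist of the resources $r\le w$, $r\ne w$, in the support. If $m(r,w)=1$ for all $r\in R$, take all weights equal to one. Otherwise put $b_i(\rho)=h(w)-h(w_{-i},\rho)$. For $r\in R$ we have $h(r)=0$, so

$$\sum_ib_i(r_i)=h(w)+U_h(r,w),\qquad L_h(r,w)=h(w)-\sum_ih(r_{-i},w_i)\le h(w).$$

The last inequality uses $(r_{-i},w_i)\in S$. By (1),

$$h(w)\le\sum_ib_i(r_i)\le d\,h(w),$$

and the first inequality is strict if $m(r,w)\ge2$. Some $r\in R$ has $m(r,w)\ge2$, so $h(w)>0$.

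Set $\beta_i(\rho)=b_i(\rho)/h(w)$ if $\rho=r_i<w_i$ for some $r\in R$, and set the unused weights to one. It remains to check positivity. If $m(r,w)=1$, then $b_i(r_i)=h(w)>0$. Otherwise $b_i(r_i)=\langle h,\mathbf V(r,w,i)\rangle+h(r_{-i},w_i)>0$.

*Part (c).* Fix $w\in S$ and $\varepsilon>0$, and put $T=(M+1)d(d+\varepsilon)/\varepsilon$. Let $R$ consist of the resources $r\le w$, $r\ne w$, with $K^*_r\ge nT$. We may assume that $R$ is nonempty. Write $m_r=m(r,w)$.

Maximize $t$ over nonnegative weights subject to $t\le\sigma(r)\le1$ for $r\in R$. The optimal value $t^*$ is positive. If $t^*>1/(d+\varepsilon)$, we obtain (5) by dividing the weights by $t^*$ and increasing each slightly. So suppose $t^*\le1/(d+\varepsilon)$.

By duality, there are $p,q\in\mathbb R_+^R$ with

$$\sum_rq_r=1,\qquad\sum_rp_r=t^*,\qquad\sum_{r:\,r_i=\rho}(p_r-q_r)\ge0\quad\text{for all }i\text{ and }\rho<w_i.\tag{8}$$

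The dual program has at most $M+1$ constraints, so we may assume that $p$ and $q$ together have at most $M+1$ nonzero entries. Let $P_r=\lceil Tp_r\rceil$ and $Q_r=\lfloor Tq_r\rfloor$, with totals $|P|$ and $|Q|$. Then $P$ and $Q$ satisfy the inequalities in (8), $|Q|\le T$, and

$$|Q|-d|P|>T-\frac{dT}{d+\varepsilon}-d(M+1)=0.\tag{9}$$

Some $v$ with $Q_v>0$ has $m_v\ge2$. If not, each such $v$ has the form $(w_{-i},\rho)$ and satisfies $Q_v\le\sum_{u:\,u_i=\rho}P_u$. Each $u$ in this sum satisfies $u\le v$, so $m_u\le2$ by part (a). Thus $u$ occurs in at most two of these sums. This gives $|Q|\le2|P|$, contrary to (9).

We now construct an improving exchange. With sums over the $i$ such that $u_i<w_i$, let

$$\mathbf L(u)=[w]+(m_u-1)[u]-\sum_i[u_{-i},w_i],\qquad\mathbf U(u)=[u]+(m_u-1)[w]-\sum_i[w_{-i},u_i].$$

Then $\langle f,\mathbf L(u)\rangle=L_f(u,w)$ and $\langle f,\mathbf U(u)\rangle=U_f(u,w)$. For $u\in R$ and $u_i<w_i$, choose integers $0\le Z_{u,i}\le P_u$ such that

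$$\sum_{u:\,u_i=\rho}Z_{u,i}=\sum_{u:\,u_i=\rho}(P_u-Q_u)\quad\text{for all }i\text{ and }\rho<w_i.\tag{10}$$

This is possible because the right side lies between $0$ and $\sum_{u:\,u_i=\rho}P_u$. Define the integer vector

$$\Delta=\sum_uP_u\big((d-1)\mathbf L(u)-\mathbf U(u)\big)+\sum_vQ_v\mathbf U(v)+\sum_{u,i}Z_{u,i}\mathbf V(u,w,i).$$

It is supported in $S$ because $S$ is closed. Every supermodular $f$ with index $d$ has $\langle f,\Delta\rangle\ge0$, and this includes $c$ and each $\chi_z$. Also $\langle1,\Delta\rangle=0$. Finally, $\langle\Phi,\Delta\rangle>0$, because some $v$ with $Q_v>0$ has $m_v\ge2$.

It remains to show that $\Delta\le K^*$. We group the terms of $\Delta$ according to their form.

- The terms $[w_{-i},\rho]$ cancel, by (10).
- The terms $[u_{-i},w_i]$ have nonpositive coefficients.
- Summing (10) gives $\sum Z_{u,i}=\sum_um_u(P_u-Q_u)$. Hence the terms $[w]$ have total coefficient $d|P|-|Q|<0$.
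- For $u\in R$, the terms $[u]$ have total coefficient
$$\big((d-1)(m_u-1)-1\big)P_u+Q_u+\sum_iZ_{u,i}\ \le\ d(m_u-1)P_u+Q_u\ \le\ nT\ \le\ K_u^*,$$
where we used $d|P|<|Q|\le T$.

Thus $K^*-\Delta$ is an integral portfolio that satisfies (6) and has a smaller value of $\langle\Phi,\cdot\rangle$. This is a contradiction. ■

**Proof of Proposition 3.** The total cost is convex in $K$ and invariant under the group. By averaging, we may take $K^0$ invariant. The linear program over (6) is then invariant, so we may take $K^*$ invariant as well.

Apply Proposition 2(b) with $w=N$ and average the weights over the group. The support is invariant, so (4) and its strictness are preserved. By transitivity, all weights are now equal to some $\bar\beta$.

Let $u,v$ be in the support with $|v|\ge|u|+2$. Part (a) excludes $v=N$. It also excludes $|v|=n-1$, since then every set of size $n-1$ would be in the support, and one of them contains $u$. Hence $\bar\beta(n-|v|)>1$ and $\bar\beta(n-|u|)\le d$, which gives the result. ■

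The next lemma converts functions into instances.

**Lemma 2.** *Let $a$ be a positive affine cost, and let $R$ be a nonempty family of nonempty resources. Suppose that $h\ge0$ on $\{0,1\}^n$, that $h=0$ on $R$, and that $h-\psi\in\mathcal H$ for some function $\psi$. Then $R$ is attainable under $c=a+\eta\psi$ for all small $\eta>0$.*

*Proof.* Write $c-\eta h=a-\eta(h-\psi)$, and let $\alpha_A$ be the coefficients of $h-\psi$. For nonempty $r$, we can represent a constant as a multiple of $\mathbf 1[r\cap N\ne\emptyset]$, and $r_i$ as $\mathbf 1[r\cap\{i\}\ne\emptyset]$. Hence

$$c(r)-\eta h(r)=\sum_{A\ne\emptyset}\gamma_A\mathbf 1[r\cap A\ne\emptyset]\qquad(r\ne\emptyset),$$

where $\gamma_{\{i\}}=\delta_i+O(\eta)$, $\gamma_N=c_0+O(\eta)$, and $\gamma_A=\eta\alpha_A$ otherwise. For small $\eta$, all $\gamma_A$ are positive and $c>0$.

Let $K$ have support $R$. Put $f_K(A)=\sum_{r:\,r\cap A\ne\emptyset}K_r$ and $\Gamma=\sum_A\gamma_A$. Generate demand as follows. Draw $A$ with probability $\gamma_A/\Gamma$. Each $r\in R$ that meets $A$ then adds $K_r$ to the demand of an independent, uniformly chosen product in $r\cap A$. Set the shortage penalty to $2\Gamma$.

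The portfolio $K$ meets all demand, at cost $\sum_A\gamma_Af_K(A)$. Given $A$, any portfolio $K'$ leaves at least $(f_K(A)-f_{K'}(A))^+$ units unmet. Since $h\ge0$, its total cost is at least

$$c(\emptyset)K'_\emptyset+\sum_A\gamma_A\big(f_K(A)+|f_{K'}(A)-f_K(A)|\big).$$

So an optimal $K'$ has $K'_\emptyset=0$ and $f_{K'}=f_K$. Then $\sum_{r\subseteq B}K'_r=\sum_{r\subseteq B}K_r$ for every $B$, and $K'=K$ by induction on $|B|$. If $K$ is integral, so are the demands and the allocations that meet them. ■

Note that $2^{-|r|}=2^{-n}\sum_{A\subseteq N}\mathbf 1[r\cap A=\emptyset]$ belongs to $\mathcal H$.

**Proof of Proposition 4.** For part 1, partition $N$ into groups $B_1,\dots,B_d$ of size $k$. Let $R$ consist of the sets $N\setminus B_j$ and of all *transversals*, that is, sets with exactly one product from each group.

For any weights, the average of $\beta(N\setminus r)$ is $\beta(N)/d$ over the first type and $\beta(N)(1-1/k)$ over the second. So $R$ is not $\kappa$-balanced for $\kappa<d(1-1/k)$.

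Put $\tau=1+2^{k-n}$ and $\gamma=\tau-2^{-d}$, and define

$$h(r)=\sum_{j=1}^d\mathbf 1[r\cap B_j=\emptyset]+2^{-|r|}+\gamma\prod_{j=1}^d|r\cap B_j|-\tau.$$

Then $h=0$ on $R$. If $r$ misses a group, then $|r|\le n-k$ and so $h(r)\ge0$. If $r$ meets every group and is not a transversal, then $h(r)\ge2\gamma-\tau>0$.

Apply Lemma 2 with $\psi=\gamma\prod_j|r\cap B_j|$. The resulting cost has index $d$ by Proposition 1. When $d=2$, the identity $r_ir_j=\mathbf 1[r\cap\{i,j\}=\emptyset]+r_i+r_j-1$ shows that $h\in\mathcal H$, so we may take $\psi=0$. If in addition the $\delta_i$ are equal and $K$ holds one unit of each member of $R$, the instance of Lemma 2 is invariant under all permutations preserving the partition. These form a transitive group.

For part 2, let $h=0$ on $R$. For $r\notin R$, let $h(r)=3^{|r|}$ if $r$ contains a member of $R$, and $h(r)=3^{n-|r|}$ otherwise. Consider $u\subset t\subset v$ with $|v\setminus t|=|t\setminus u|=1$ and $t\notin R$.

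- If $t$ contains a member of $R$, then $v\notin R$ by the nesting rule, and $h(v)=3h(t)$.
- If $t$ contains no member of $R$, neither does $u$, and $h(u)=3h(t)$.

Hence $h(t)\le(h(u)+h(v))/3$, and this also holds for $t\in R$. The nesting rule gives $h(u)+h(v)>0$. Therefore all second differences of $h$ in two distinct coordinates are strictly positive. It follows that $\psi=h-\eta'2^{-|r|}$ is supermodular for small $\eta'>0$, and Lemma 2 applies. ■

**Proof of Proposition 5.** For part 1, (ii) clearly implies (i). Under (i), the unique optimum equals $K^*$. Since $\chi_z(r)=\mathbf 1[r\cap(N\setminus z)=\emptyset]$, the function (7) belongs to $\mathcal H$ and satisfies (iii).

Now assume (iii). The function $h$ is supermodular. If $s\supseteq r$ for some $r\in R$, then $L_h(r,s)\ge0$ gives

$$h(s)\ge\sum_{i\in s\setminus r}h(r\cup\{i\})\ge0.$$

For each $s$ that contains no member of $R$, add a large multiple of $\chi_s$ to $h$. This keeps $h$ in $\mathcal H$, leaves it zero on $R$, and makes it nonnegative everywhere. Lemma 2 with $\psi=0$ gives (ii).

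For part 2, $\beta(r)$ equals a constant $b$ on $R$. The function $h(r)=e^{b-\beta(r)}-1+\beta(r)-b$ is nonnegative and vanishes on $R$. It belongs to $\mathcal H$, as one sees by expanding

$$e^{-\beta(r)}=\prod_i\big(e^{-\beta_i}+(1-e^{-\beta_i})(1-r_i)\big).$$

For part 3, we use the fact that 5-regular graphs of arbitrarily large girth exist (Erdős and Sachs, 1963). Take one with $\nu$ vertices and girth greater than $k$, and subdivide each edge once. Let the products be the edges of the subdivided graph. For each node, form the resource that lacks exactly the edges at that node. These resources are pairwise non-nested.

The average missing weight is $\beta(N)/\nu$ over the original nodes and $2\beta(N)/(5\nu)$ over the subdividing nodes. So the family is not 2-balanced.

Any $k$ or fewer nodes induce a forest, so they can be ordered with each adjacent to at most one earlier node. Process them in this order. At each node, at most one edge has been weighted already, and its weight lies in $(0,1)$. Divide the remainder of one unit of weight equally among the other edges at the node. Every node has degree at least two, so the new weights also lie in $(0,1)$. Give all remaining edges weight one. Each chosen resource now lacks weight exactly one, and part 2 applies. ■

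**Proof of Proposition 6.** For part 1, take the integral portfolio $K^*$ from the proof of Proposition 7, and fix $w$. Represent each unit of a resource $r\subseteq w$ by its *gap* $w\setminus r$.

Apply (8) to all resources $r\subsetneq w$ in the support, assuming there are some, and index $p$ and $q$ by their gaps. Put $\kappa=1/t^*$. It suffices to prove that $\kappa<15\sqrt{n(1+\ln n)}$.

The vector $\kappa p$ is a probability distribution on gaps. Let $\pi_i$ be the probability that it gives a gap containing $i$. By (8), $\kappa\sum_{a\ni i}q_a\le\pi_i\le1$.

Form a random family $Q$ by including each gap $a$ independently with probability $\kappa q_a$. This is at most one because $a$ is nonempty. Independently, draw gaps $a_1,\dots,a_J$ from $\kappa p$, with $J=\lceil\sqrt n\,\rceil$. Define:

- $Q'=Q\setminus\{a_1,\dots,a_J\}$;
- $\nu_i$, the number of members of $Q'$ that contain $i$;
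- $E_j=a_j\setminus(a_1\cup\dots\cup a_{j-1})$ and $W_j=\sum_{i\in E_j}\nu_i^3$.

*Splitting a gap.* Suppose $W_j>0$, and let $t=\lceil4\sqrt{W_j}\,\rceil\le5\sqrt{W_j}$. We claim that there are $t$ subsets of $a_j$ such that each $i\in E_j$ lies in exactly $\nu_i+1$ of them, each other $i\in a_j$ lies in exactly one, and no two products lie together in more than one.

Products that lie in only one subset can be placed arbitrarily. Place the others in decreasing order of $\nu_i$, and call two subsets adjacent once they share a product. When $i$ is reached, the number $e$ of adjacent pairs satisfies

$$2e(\nu_i+1)\le\sum_{l\in E_j}\nu_l(\nu_l+1)^2\le4W_j.$$

Also $\nu_i+1\le2\sqrt{W_j}$, so $t^2\ge(\nu_i+1)(t+2e)$. By Turán's theorem, a graph with $t$ vertices and $e$ edges has an independent set of size at least $t^2/(t+2e)$. We can therefore put $i$ in $\nu_i+1$ pairwise non-adjacent subsets, which proves the claim.

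*The exchange.* Remove one unit with each gap in $Q'$. For each $j$ with $W_j>0$, replace one unit with gap $a_j$ by units whose gaps are the subsets just constructed. These $a_j$ are distinct and are not in $Q'$. For each $i\notin\bigcup_ja_j$, add $\nu_i$ units with gap $\{i\}$.

Each product lies in as many gaps as before, and each larger set of products lies in no more gaps than before. We have removed at least $|Q|-J$ units and added at most

$$Y=5\sum_j\sqrt{W_j}+\sum_{i\notin\bigcup_ja_j}\nu_i.$$

Suppose $Y<|Q|-J$. Add copies of $w$ to restore the number of units. The new portfolio has the same affine cost and no larger value of any $\langle\chi_z,\cdot\rangle$. It differs from $K^*$, since it holds more units of $w$. The values $\langle\chi_z,\cdot\rangle$ determine a portfolio, so $\langle\Phi,\cdot\rangle$ has strictly decreased, a contradiction. Hence $|Q|\le J+Y$ for every outcome, and $\kappa=\mathbb E|Q|\le J+\mathbb EY$.

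*The estimate.* The number of members of $Q$ containing $i$ bounds $\nu_i$ and is independent of the $a_j$. It is a sum of independent Bernoulli variables with mean at most $\pi_i\le1$, so its third moment is at most $\pi_i+3\pi_i^2+\pi_i^3\le5\pi_i$.

Thus $\mathbb EW_j\le5\xi_j$, where $\xi_j=\sum_i\pi_i^2(1-\pi_i)^{j-1}$ satisfies $\sum_jj\xi_j\le n$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb EY\le5\sqrt5\Big(n\sum_{j\le J}\frac1j\Big)^{1/2}+\sum_i\pi_i(1-\pi_i)^J\le5\sqrt{5n(1+\ln n)}+\frac nJ.$$

Since $J+n/J\le3\sqrt n$ and $5\sqrt5<12$, part 1 follows.

For part 2, arrange the products in $k$ rows and $k^2$ columns, and call each row or column a line. Let $K$ hold one unit of the complement of each line. The average missing weight is $\beta(N)/k$ over the rows and $\beta(N)/k^2$ over the columns. So the support is not $\kappa$-balanced for $\kappa<k$.

Generate demand as in Lemma 2, with $A$ uniform over the nonempty sets. Take $C=0$ and impose the constraint $\mathbb E\sum_i(x_i(D)-D_i)\ge0$, so that all demand must be met. Then $K$ is feasible, and every feasible $K'$ has $f_{K'}\ge f_K$.

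Taking $A=N$ and $A=\{i\}$ shows that $K$ is optimal. It also shows that any optimal $K'$ has exactly $k+k^2$ units, with each product in exactly two of their gaps $N\setminus r$. Taking $|A|=2$ shows that two products share at most one gap, and share none unless they lie on a common line. Hence each gap lies within a line. Assign each nonempty gap to a line that contains it.

Suppose that $b\ge1$ columns receive no gap. Then each row has $b$ products that lie in two of that row's gaps, and these pairs of gaps are distinct. So each row receives at least $s$ gaps, where $s\ge2$ is the least integer with $\binom s2\ge b$. Counting gaps gives $ks+(k^2-b)\le k+k^2$, and therefore

$$k(s-1)\le b\le s(s-1)/2.$$

This forces $s\ge2k$ and $b\ge k(2k-1)>k^2$, which is impossible. Likewise, if some row receives no gap, then at least $k^2(2k^2-1)>k$ rows receive none, which is also impossible.

Hence every line receives exactly one gap. Each product lies in two gaps, so these gaps are the whole lines, and $K'=K$. ■
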